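# Efficient certified tomography of quench dynamics in any dimension and with long-range interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a many-body state is most useful when the data also prove that it is accurate. Lanyon et al. showed that such a certificate exists, at polynomial cost, for a product state evolved for a fixed time on a nearest-neighbour chain [1]. In higher dimensions, the available guarantees for reconstructing such states are quasi-polynomial, and they do not cover the slowly decaying couplings of trapped ions. Here we prove that certified tomography of quench states takes polynomial time in every lattice dimension $D$, at every fixed evolution time, and for all couplings that decay as $r^{-\alpha}$ with $\alpha>D$. Neither the Hamiltonian nor the initial product state needs to be known. From random single-qubit Pauli measurements, one semidefinite program finds a parent Hamiltonian with a proven gap, a fidelity lower bound valid for any laboratory state, and a circuit that prepares the estimate. For $\alpha<D$ the same measurements can require exponentially many copies.

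---

A parent Hamiltonian turns an energy measurement into a fidelity bound [2]. Let $G\ge0$ have ground state $|\phi\rangle$ and second eigenvalue at least one. Then every state $\rho$ satisfies

$$\langle\phi|\rho|\phi\rangle\ge1-\operatorname{tr}(\rho G).\tag{1}$$

For certified tomography one has to find $G$ from the data, prove the bound on its second eigenvalue, and estimate its energy.

Lanyon et al. considered a state $\psi$ obtained by evolving a product state of $N$ qubits for time $t$ on a nearest-neighbour chain. Their main theorem (Theorem 9 of the supplement to [1]) gives a parent Hamiltonian that certifies infidelity $\mathcal I$ whenever $\mathcal I>2N\|\rho-\psi\|_1$. For $\rho=\psi$, its terms act on $O(t+\log(N/\mathcal I))$ sites. This is an existence statement, and the authors note that their reconstruction algorithms have no convergence proof. It also does not cover their experiment, in which the couplings decay with exponent $1.1<\alpha<1.6$.

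Holzäpfel and Plenio extended the certificate to known finite-range Hamiltonians in $D$ dimensions, at cost $\exp[O((t+\log(N/\mathcal I))^D)]$ [3]. States of unknown constant-depth lattice circuits can now be learned in polynomial time [4–7], and the algorithm of [6] also certifies its output. A finite-range quench is approximated by a circuit of polylogarithmic depth [8], for which these algorithms take quasi-polynomial time.

Better bounds are available when the target is known. For short-range interactions, an evolved local observable is approximated by polynomially many Pauli strings [9,10], which gives a polynomial witness if the Hamiltonian is given. General single-qubit certification protocols likewise need a description of the target [11]. We know of no earlier polynomial-time reconstruction of general quench states for $D\ge2$, even with nearest-neighbour couplings, or for chains with $1<\alpha<2$.

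Our main result, Theorem 10 below, covers all of these cases. Let $J$ bound the interaction strength, as in Eq. (3). Given copies of an arbitrary state $\rho$, the algorithm returns a parent Hamiltonian with ground state $|\phi\rangle$, a preparation circuit, and a number $F_c$. With probability at least $1-\delta$, for every quench state $\psi$,

$$\langle\phi|\rho|\phi\rangle\ \ge\ F_c\ \ge\ 1-N\big(1-\langle\psi|\rho|\psi\rangle\big)-\epsilon .\tag{2}$$

The number of copies and the classical running time are at most $(N/\epsilon)^{c}\log(2/\delta)$, with $c=e^{O(1+Jt)}$. Under the hypothesis $\mathcal I>2N\|\rho-\psi\|_1$ of [1], the choice $\epsilon=\mathcal I/2$ gives $F_c\ge1-\mathcal I$.

The idea is to search for a dissipative process that produces the state. Undo the quench, reset a cube of spins, and redo the quench. This channel, a version of the replacement process of Landau and Liu [5], leaves $\psi$ invariant. It removes errors in the bulk of the cube and spreads them mainly near its surface. For large cubes, a random sequence of these channels therefore forgets its input. This is the mechanism of Dobrushin and Shlosman [12], whose quantum versions [13–15] are used to analyse given Gibbs samplers. We use it as a convex constraint on unknown channels. Every family that satisfies the constraint defines an operator $G$ for which Eq. (1) holds, so we can minimise the measured energy over all such families.

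The difficulty is that the constraint involves norms of exponentially large operators. We replace these by the semidefinite description of completely bounded norms [16], restricted to a polynomial set of Pauli strings in the manner of sum-of-squares hierarchies [17]. (Such hierarchies certify gaps of given Hamiltonians in [18].) The main work is to show that these restricted certificates survive a quench of any fixed duration.

The result has two limitations. The polynomial has a large degree, so we claim no practical advantage at present system sizes. The degree also grows exponentially with $t$, so for nearest-neighbour chains at growing times the bound $e^{O(t)}\mathrm{poly}(N)$ of [1] remains better. For $D<\alpha<2D$, however, no bound of that form is possible with our measurements (Proposition 11).

In conclusion, at any fixed time after a quench, efficient certified tomography needs neither one spatial dimension nor a finite interaction range. It holds throughout the range of exponents realised in [1].

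---

# Supplementary Material

## I. MODEL AND MEASUREMENTS

### A. Quench states

The qubits occupy $\Lambda=\{1,\dots,n\}^D$, with $N=n^D\ge2$ and $\ell^1$ distance $d(x,y)$. We write $\log$ for $\log_2$, $\|\cdot\|$ for the operator norm, and $\phi$ for $|\phi\rangle\langle\phi|$. We fix $\epsilon,\delta\in(0,1)$.

Let $k\ge2$ and $\beta,J>0$. We allow any piecewise continuous Hamiltonian $H(t')=\sum_S h_S(t')$ whose terms act on sets $S$ of at most $k$ sites and satisfy

$$\sum_{S\ni x,\ \#S\ge2}\|h_S(t')\|\,(1+\operatorname{diam}S)^\beta\le J\qquad\text{for all }x,t'.\tag{3}$$

This includes bounded finite-range interactions. It also includes two-body couplings with $\|h_{xy}\|\le d(x,y)^{-\alpha}$ for any $\alpha>D$: take $\beta=(\alpha-D)/2$. Throughout, $C$ denotes a constant that depends only on $D,k,\beta$ and may change between occurrences.

A *quench state* is $|\psi\rangle=U|\chi\rangle$, where $|\chi\rangle=\bigotimes_x|\chi_x\rangle$ and $U$ is the evolution under such a Hamiltonian for a time at most $t$. We compare the laboratory state $\rho$ with it through

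$$\gamma=1-\langle\psi|\rho|\psi\rangle,\qquad \bar\gamma=\sum_x\operatorname{tr}\big[\rho\,U(1-\chi_x)U^\dagger\big]\ge\gamma .$$

The second quantity is the mean number of wrong spins after the quench is undone.

One-site terms are unrestricted in (3), and we may assume that they vanish. Indeed, the interaction picture gives $U=U'U_0$, where $U_0$ is a product of one-site unitaries. The generator of $U'$ consists of the remaining terms conjugated by products of one-site unitaries, so it satisfies (3). Replacing $(U,|\chi\rangle)$ by $(U',U_0|\chi\rangle)$ changes none of $\psi,\gamma,\bar\gamma$.

### B. Short Pauli strings

Give an edge between any two distinct sites $y,z$ the length $\log(1+d(y,z))\ge1$. For a Pauli string $P$, let $\lambda_x(P)$ be the least total length of a tree in $\Lambda$ that contains $x$ and $\operatorname{supp}P$. It is monotone in the support. Fix a site $o$ and set

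$$\lambda=\lambda_o,\qquad \mathcal P_L=\{P:\lambda(P)\le L\}.$$

Let $w(P)$ be the number of sites in $\operatorname{supp}P$.

**Lemma 1.**

(i) $w(P)\le\lambda_x(P)+1$, and $1+d(x,y)\le2^{\lambda_x(P)}$ for $y\in\operatorname{supp}P$.

(ii) $\lambda(PQ)\le\lambda(P)+\lambda(Q)$ and $\lambda(P)\le\lambda_x(P)+\log N$.

(iii) For $L\ge\log N$, the set $\mathcal P_L$ has at most $2^{CL}$ elements and can be listed in time $2^{CL}$.

*Proof.* Part (i) holds because edge lengths are at least one and obey the triangle inequality. For (ii), take unions of trees and use $1+d(o,x)\le N$.

For (iii), choose $c=c(D)$ with $\sum_{v\in\mathbb Z^D\setminus0}(1+d(0,v))^{-c}\le1/2$. The sum of $2^{-c\cdot\text{length}}$ over all walks from $o$ is then at most $2$. Hence at most $2^{2cL+1}$ walks have length at most $2L$. Every tree of length at most $L$ containing $o$ is traversed by one of them, and it supports at most $4^{L+1}$ strings. Depth-first search lists the walks. ∎

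For an operator $X=\sum_PX_PP$, define

$$|X|_{\mu,x}=\sum_P|X_P|\,2^{\mu\lambda_x(P)},\qquad |X|=\sum_P|X_P| .$$

A *map* is a linear map on operators. It has a unique expansion $\Psi(X)=\sum_{P,Q}\Psi_{PQ}PXQ$, and we set $|\Psi|=\sum_{P,Q}|\Psi_{PQ}|$. Both unweighted norms are submultiplicative, with $\|X\|\le|X|$ and $\|\Psi(X)\|\le|\Psi|\,\|X\|$. An operator or map has *level $L$* if its expansion uses only strings in $\mathcal P_L$. By Lemma 1, levels add under products.

### C. Estimating expectation values

On each independent copy of $\rho$, every qubit is measured in an independent, uniformly random Pauli basis [21]. To estimate $\operatorname{tr}(\rho P)$, record $3^{w(P)}$ times the product of the outcomes on $\operatorname{supp}P$ if the bases match $P$, and record zero otherwise. This variable is unbiased, and its modulus is at most $3^{L+1}$ for $P\in\mathcal P_L$.

Let $\hat r_P$ be its empirical mean, clipped to $[-1,1]$, and let $V=\#\mathcal P_L$. By Hoeffding's inequality, $2\cdot9^{L+1}(8NV/\epsilon)^2\ln(2V/\delta)$ copies ensure that, with probability at least $1-\delta$,

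$$|\hat r_P-\operatorname{tr}(\rho P)|\le\frac{\epsilon}{8NV}\qquad\text{for all }P\in\mathcal P_L.\tag{4}$$

## II. CERTIFIED TOMOGRAPHY WITH RESET CHANNELS

### A. Norms that a semidefinite program can bound

The letters $a,b$ denote the $3N$ one-site Pauli operators. Define

$$\nabla_Y(X)=[Y,X],\qquad \mathsf M_Y(X)=YX,\qquad \operatorname{Lip}X=\max_a\|[a,X]\|.$$

Completely depolarising site $x$ changes $X$ by $\frac14\sum_{a\text{ at }x}(aXa-X)$. Doing this at each site in turn gives

$$\|X-2^{-N}\operatorname{tr}X\|\le\tfrac34N\operatorname{Lip}X.\tag{5}$$

If $P=b_1\cdots b_w$ with the $b_i$ on distinct sites, the Leibniz rule reads

$$\nabla_P=\sum_{i=1}^w\mathsf W_i\nabla_{b_i},\qquad \mathsf W_i(X)=b_1\cdots b_{i-1}\,X\,b_{i+1}\cdots b_w.\tag{6}$$

A *Kraus list of level $L$* is a finite list $A=(A_0,A_1,\dots)$ of level-$L$ operators with $\sum_jA_j^\dagger A_j=1$. Lists are padded with zeros when needed. For any two lists put $\Psi_{A,A'}(X)=\sum_jA_j^\dagger XA'_j$. Define

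$$\|\Psi\|_L=\min\{c\ge0:\ \Psi=c\,\Psi_{A,A'}\text{ for Kraus lists }A,A'\text{ of level }L\},$$

$$\|\Theta\|_{\nabla,L}=\min\Big\{\sum_b\|\Psi_b\|_L:\ \Theta=\sum_b\Psi_b\nabla_b\Big\},$$

with value $\infty$ if no representation exists. If $\|\Theta\|_{\nabla,L}$ is finite, then $\Theta(1)=0$ and $\Theta$ has level $L+\log N$.

**Lemma 2.**

(i) Both quantities are absolutely homogeneous, subadditive and non-increasing in $L$. Moreover $\|\Psi(X)\|\le\|\Psi\|_L\|X\|$ and $\|\Theta(X)\|\le\|\Theta\|_{\nabla,L}\operatorname{Lip}X$.

(ii) $\|\Psi\Psi'\|_{L+L'}\le\|\Psi\|_L\|\Psi'\|_{L'}$ and $\|\Psi\Theta\|_{\nabla,L+L'}\le\|\Psi\|_L\|\Theta\|_{\nabla,L'}$.

(iii) If $\Psi$ has level $L$, then $\|\Psi\|_L\le|\Psi|$. The map $X\mapsto\Psi(X^\dagger)^\dagger$ has the same norm $\|\cdot\|_L$ as $\Psi$.

(iv) $\|\nabla_P\|_{\nabla,\lambda(P)}\le w(P)$. If $\Theta$ has level $L$ and $\Theta(1)=0$, then $\|\Theta\|_{\nabla,2L}\le N|\Theta|$.

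(v) A level-$L$ map satisfies $\|\Psi\|_L\le c$ if and only if there are $V\times V$ matrices $\Gamma,\Gamma'$ with

$$\begin{pmatrix}\Gamma&(\Psi_{PQ})\\ (\Psi_{PQ})^\dagger&\Gamma'\end{pmatrix}\ge0,\qquad\sum_{P,Q}\Gamma_{PQ}PQ=\sum_{P,Q}\Gamma'_{PQ}PQ=c\,1.\tag{7}$$

*Proof.* The maps $\Psi_{A,A'}$ of level-$L$ Kraus lists form a convex set, because rescaled lists can be concatenated. The set is invariant under phases and contains $X\mapsto PXQ$ for $P,Q\in\mathcal P_L$. Its elements are contractions, because a Kraus list written as a column is an isometry. Exchanging $A$ and $A'$ gives the second map in (iii). This proves (i) and (iii). The pairwise products of two Kraus lists form a Kraus list, which proves (ii).

The first claim in (iv) follows from (6). For the second, use

$$\Theta(X)=\Theta(1)X-\sum_{P,Q}\Theta_{PQ}\,P\,\nabla_Q(X)$$

and $w(Q)\le N$.

For (v), take the Gram matrix of the coefficient vectors $\sqrt c\,(A_{j,P})_j$ and $\sqrt c\,(A'_{j,P})_j$. Conversely, every positive matrix is a Gram matrix. Since (7) forces $\operatorname{tr}\Gamma=\operatorname{tr}\Gamma'=c$, compactness shows that the minima are attained. ∎

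### B. Reset schemes and their parent Hamiltonians

Fix an integer $\ell\le n$. The *blocks* are the sets $B=\Lambda\cap(z+\{0,\dots,\ell-1\}^D)$ with $z\in\{2-\ell,\dots,n\}^D$. There are $m=(n+\ell-1)^D$ of them, and each site lies in exactly $\ell^D$. Put $p=\ell^D/m$. Then $1/p\le N$ and $1/p\le2^DN/\ell^D$.

A *scheme of level $L$* assigns to each block a level-$L$ Kraus list $K_B$ whose entry $K_{B,0}$ is Hermitian. These operators need not be supported in $B$. Define

$$\Phi_B=\Psi_{K_B,K_B},\qquad\mathcal S=\ell^{-D}\sum_B\Phi_B,\qquad\mathcal S_x=\ell^{-D}\sum_{B\not\ni x}\Phi_B.$$

At most a fraction $d(x,y)/\ell$ of the blocks containing $x$ miss $y$. Therefore

$$\|\mathcal S_x-\mathcal S_y\|_L\le2\min\{1,d(x,y)/\ell\}.\tag{8}$$

For $a$ at site $x$, set

$$\Theta_a=\nabla_a\mathcal S-\mathcal S_x\nabla_a,\qquad\Delta_a=[\mathsf M_a,\mathcal S_x].$$

Note that $\Theta_a(1)=0$. A scheme of level $L$ has *defect at most $\theta$* if $\|\Theta_a\|_{\nabla,L}\le\theta$ and $\|\Delta_a\|_L\le\theta$ for all $a$. The algorithm uses only $\Theta_a$. The maps $\Delta_a$ are needed for the induction in Section III.

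The map $\mathcal T=p\mathcal S$ applies $\Phi_B$ for a uniformly random block, in the Heisenberg picture. We write $\mathcal T_*$ for its action on states. The Hamiltonian of the scheme is

$$G=8s(1-\bar K),\qquad\bar K=\frac1m\sum_BK_{B,0},\qquad s=\Big\lceil\frac{2u}p\Big\rceil,\qquad u=\ln\frac{12N}\epsilon.\tag{9}$$

Let $E_0\le E_1$ be its two lowest eigenvalues, counted with multiplicity, with orthonormal eigenvectors $|\phi_0\rangle,|\phi_1\rangle$. Since $\|K_{B,0}\|\le1$, we have $E_0\ge0$.

**Lemma 3.** *Suppose that $\|\Theta_a(X)\|\le\frac12\operatorname{Lip}X$ for all $a$ and $X$. Then $E_1\ge1$, and every state $\omega$ satisfies*

$$\langle\phi_0|\mathcal T_*^s(\omega)|\phi_0\rangle\ge1-E_0/4-\epsilon/8.\tag{10}$$

*Proof.* For $a$ at $x$ we have $\nabla_a\mathcal T=p\mathcal S_x\nabla_a+p\Theta_a$. The map $p\mathcal S_x$ is a sum of $m-\ell^D$ contractions divided by $m$, so its norm is at most $1-p$. Hence

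$$\operatorname{Lip}\mathcal T(X)\le(1-p/2)\operatorname{Lip}X.$$

As $\operatorname{Lip}\phi_0\le1$, this gives $\operatorname{Lip}\mathcal T^s(\phi_0)\le e^{-u}=\epsilon/(12N)$. By (5), the left side of (10) varies by at most $\epsilon/8$ as $\omega$ varies.

For $\omega\ge0$ we have

$$\mathcal T_*(\omega)\ge\frac1m\sum_BK_{B,0}\,\omega\,K_{B,0}\ge\bar K\omega\bar K,$$

since the last difference is the average of $(K_{B,0}-\bar K)\omega(K_{B,0}-\bar K)$. Iterating gives, for $i=0,1$,

$$\mathcal T_*^s(\phi_i)\ge\Big(1-\frac{E_i}{8s}\Big)^{2s}\phi_i\ge(1-E_i/4)\,\phi_i.$$

The case $i=0$ proves (10). The case $i=1$ shows that the left side of (10) is at most $E_1/4$ when $\omega=\phi_1$. Thus $2E_1\ge E_0+E_1\ge4-\epsilon/2$. ∎

### C. The reconstruction procedure

The procedure has parameters $\ell\le n$ and $L$ with

$$\ell^D\ge24\cdot2^Du,\qquad L\ge\ell^D+\log N.\tag{11}$$

These imply $8s\le24u/p\le N$ and $N/\epsilon\le2^L$.

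For each block, introduce a real vector $\kappa_B$ and a matrix $\Gamma_B$, both indexed by $\mathcal P_L$, subject to

$$\begin{pmatrix}1&\kappa_B^T\\ \kappa_B&\Gamma_B\end{pmatrix}\ge0,\qquad\sum_{P,Q}(\Gamma_B)_{PQ}PQ=1.\tag{12}$$

These variables describe exactly the schemes of level $L$, through

$$K_{B,0}=\sum_P\kappa_{B,P}P,\qquad\Phi_B(X)=\sum_{P,Q}(\Gamma_B)_{PQ}PXQ.$$

The other Kraus operators come from a Gram factorisation of $\Gamma_B-\kappa_B\kappa_B^T\ge0$.

For each pair $a,b$, introduce a number $c_{ab}\in[0,1]$, a level-$L$ map $\Psi_{ab}$, and matrices as in (7) that enforce $\|\Psi_{ab}\|_L\le c_{ab}$. With $G=\sum_PG_PP$ from (9), put

$$\hat E=\sum_PG_P\hat r_P,\qquad\vartheta=\max_a\Big\{\sum_bc_{ab}+N\Big|\Theta_a-\sum_b\Psi_{ab}\nabla_b\Big|\Big\}.$$

The procedure minimises the convex function

$$f=\hat E+20NV\max\{0,\vartheta-\tfrac14\}$$

to accuracy $\epsilon/8$. It returns $G$, the number $F_c=1-\hat E-\epsilon/2$, and a circuit whose output $\sigma$ is within trace distance $\epsilon/8$ of $\mathcal T_*^s(|0\rangle\langle0|^{\otimes N})$.

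**Lemma 4.** *The procedure runs in time $2^{CL}$, and its output always has $E_0\ge0$ and $E_1\ge1$. If (4) holds, then*

$$\langle\phi_0|\rho|\phi_0\rangle\ge F_c,\qquad\langle\phi_0|\sigma|\phi_0\rangle\ge F_c,\qquad F_c\ge1-\operatorname{tr}(\rho G^*)-\tfrac34\epsilon,$$

*where $G^*$ is the Hamiltonian of any level-$L$ scheme with defect at most $1/4$.*

*Proof.* *Running time.* Expanding the operator equalities in Pauli strings gives $2^{CL}$ rational linear equations in $2^{CL}$ variables. The feasible set has diameter at most $2^{CL}$. It contains the point with $\kappa_B=0$, $\Gamma_B=I/V$, $c_{ab}=1/2$, $\Psi_{ab}=0$, and $\Gamma=\Gamma'=I/(2V)$ in (7). Within the solution space of the equations, it contains a ball of radius $1/(CV)$ about that point.

The function $f$ has Lipschitz constant at most $2^{CL}$ and can be evaluated in time $2^{CL}$. The ellipsoid method [22] therefore reaches the required accuracy in time $2^{CL}$. Moving its nearly feasible output slightly towards the centre of the ball makes it exactly feasible.

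*Circuit.* The channel of block $B$ is implemented by the isometry

$$\mathcal V=\sum_j|j\rangle\otimes K_{B,j}=\sum_P|v_P\rangle\otimes P,$$

whose ancilla has dimension at most $V+1$ and is discarded. Since $\sum_P\|v_P\|^2=1$, we have $g=\sum_P\|v_P\|\le\sqrt V$. The linear-combination-of-unitaries construction gives a circuit of size $2^{CL}$ that contains $\mathcal V/g$ as a block. For an isometry and known $g$, oblivious amplitude amplification implements $\mathcal V$ with $O(g)$ uses of that circuit and its inverse [23]. We repeat this for $s$ random blocks. Gate precision $2^{-CL}$ suffices.

*Gap.* Each $\kappa_B$ has Euclidean norm at most one, so $|K_{B,0}|\le V$ and $|\hat E|\le2NV$ at every feasible point. Lemma 7 below gives a feasible point with $\vartheta=0$. The output therefore satisfies $20NV(\vartheta-1/4)\le4NV+1$, and so $\vartheta\le1/2$.

The residual $\Theta_a-\sum_b\Psi_{ab}\nabla_b$ annihilates the identity. Equation (5) and Lemma 2(i) then give $\|\Theta_a(X)\|\le\vartheta\operatorname{Lip}X$. Thus Lemma 3 applies.

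*Fidelities.* The identity string is estimated exactly. Hence (4) gives $|\hat E-\operatorname{tr}(\rho G)|\le\epsilon/8$ simultaneously for all schemes. For the output,

$$1-E_0\ge1-\operatorname{tr}(\rho G)\ge F_c+3\epsilon/8.$$

The first inequality of the lemma follows from $G\ge1-\phi_0$, and the second from (10). Finally, a scheme with defect at most $1/4$ gives a feasible point with no penalty. So the output has $\hat E\le\operatorname{tr}(\rho G^*)+\epsilon/4$, which is the third inequality. ∎

## III. CERTIFIED TOMOGRAPHY IS EFFICIENT FOR QUENCHES IN ANY DIMENSION

### A. Summary of the argument

By Lemma 4, it remains to find a scheme of logarithmic level and small defect whose Hamiltonian nearly annihilates $|\psi\rangle$. This scheme is used only in the analysis.

A product state has a scheme with zero defect. We carry it through the quench in short steps, truncating after each one. A truncation error that is small in $|\cdot|$ could be amplified by $2^{CL}$ in the next step. We therefore absorb it at once into the norms of Lemma 2, which lose only a constant factor per step.

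### B. Background: short time steps

Set $\nu=\frac13\min\{1,\beta/k\}$ and $t_0=\nu\ln2/(2^{k+1}J)$. A *short step* is a map $\tau(X)=U_1XU_1^\dagger$, where $U_1$ is an evolution obeying (3), without one-site terms, for a time at most $t_0$. Its inverse is also a short step. We first need a standard estimate with a time-dependent weight.

**Lemma 5.** *For a short step, any site $x$ and $\nu\le\mu\le3\nu$, we have $|\tau X|_{\mu-\nu,x}\le2|X|_{\mu,x}$.*

*Proof.* Cauchy–Schwarz gives $|h_S|\le2^k\|h_S\|$. If $S$ meets $\operatorname{supp}Q$ and $P$ is supported in $S$, then

$$\lambda_x(PQ)\le\lambda_x(Q)+k\log(1+\operatorname{diam}S).$$

For $0\le\mu'\le3\nu$, condition (3) therefore yields

$$|[H,Q]|_{\mu',x}\le2^{k+1}J\,w(Q)\,2^{\mu'\lambda_x(Q)}.$$

Let $\dot X=-i[H,X]$, and consider the absolutely continuous function

$$g(t')=\sum_Q|X_Q(t')|\,2^{(\mu-\nu t'/t_0)(\lambda_x(Q)+1)}.$$

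Almost everywhere, its derivative is at most the same sum with each term multiplied by $2^{k+1}J\,[w(Q)-\lambda_x(Q)-1]\le0$. Hence $|\tau X|_{\mu-\nu,x}\le g(0)\le2|X|_{\mu,x}$. ∎

Write $\Psi^\tau=\tau\Psi\tau^{-1}$. Then $\Psi_{A,A'}^\tau=\Psi_{\tau A,\tau A'}$, $\nabla_Y^\tau=\nabla_{\tau Y}$ and $\mathsf M_Y^\tau=\mathsf M_{\tau Y}$. The next lemma returns evolved objects to a bounded level.

**Lemma 6.** *Let $\tau$ be a short step, $L\ge\log N$, $0<\eta\le1$ and $L'\ge C(L+\log(1/\eta))$ with $C$ large enough.*

(i) *For Kraus lists $A,A'$ of level $L$ we have $|\Psi_{A,A'}^\tau|\le2^{CL}$. There are Kraus lists $\tilde A,\tilde A'$ of level $L'$ with*

$$|\Psi_{\tilde A,\tilde A'}-\Psi_{A,A'}^\tau|\le\eta,\qquad|\tilde A_0-\tau A_0|\le\eta.$$

*If $A=A'$, then $\tilde A=\tilde A'$. If $A_0$ is Hermitian, so is $\tilde A_0$.*

(ii) *If $\|\Psi\|_L\le c$, there is $\tilde\Psi$ with $\|\tilde\Psi\|_{L'}\le c$ and $|\tilde\Psi-\Psi^\tau|\le c\eta$.*

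(iii) *If $\|\Theta\|_{\nabla,L}\le c$, there is $\tilde\Theta$ with $\|\tilde\Theta\|_{\nabla,L'}\le Cc$ and $|\tilde\Theta-\Theta^\tau|\le c\eta$.*

*Proof.* (i) For any list put $|A|_\mu=(\sum_j|A_j|_{\mu,o}^2)^{1/2}$. Cauchy–Schwarz gives

$$|\Psi_{A,A'}|\le|A|_0|A'|_0.\tag{13}$$

The normalised trace of $\sum_jA_j^\dagger A_j=1$ gives $\sum_{j,P}|A_{j,P}|^2=1$. Hence $|A|_{2\nu}\le2^{2\nu L}(\#\mathcal P_L)^{1/2}$. Lemmas 1 and 5 now give $|\tau A|_\nu\le M$ with $M=2^{CL}$, and the first claim follows.

Let $\hat A_j$ be the part of $\tau A_j$ on strings in $\mathcal P_{L'/2}$. Then $|\hat A|_0\le M$ and $|\hat A-\tau A|_0\le\zeta:=M2^{-\nu L'/2}$. The operator

$$R=\sum_j\hat A_j^\dagger\hat A_j-1$$

is Hermitian, has level $L'$, and satisfies $r:=|R|\le2M\zeta$.

Append to $\hat A$ the operators $\sqrt{|R_P|/2}\,(1-\operatorname{sgn}(R_P)P)$. Their squares sum to $r1-R$. Dividing the whole list by $\sqrt{1+r}$ therefore gives an exact Kraus list $\tilde A$ of level $L'$, with

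$$|\tilde A-\tau A|_0\le\zeta+rM+\sqrt{2r}\le5M^32^{-\nu L'/4}.$$

Truncation and rescaling preserve Hermiticity. Treat $A'$ in the same way and use (13). The errors are at most $\eta$ for $L'$ as stated.

(ii) Apply (i) to a representation $\Psi=c\Psi_{A,A'}$.

(iii) Write $\Theta=\sum_b\Psi_b\nabla_b$ with $\sum_b\|\Psi_b\|_L\le c$, so that $\Theta^\tau=\sum_b\Psi_b^\tau\nabla_{\tau b}$. If $b$ is at site $y$, then $\lambda_y(b)=0$, and Lemma 5 gives $|\tau b|_{2\nu,y}\le2$.

Let $Z_b$ be the part of $\tau b$ with $\lambda_y\le L'/4$. It has level $L'/2$ and satisfies $|Z_b|\le2$ and $|Z_b-\tau b|\le2^{1-\nu L'/2}$. By Lemmas 1(i) and 2(iv),

$$\|\nabla_{Z_b}\|_{\nabla,L'/2}\le\sum_Q|(\tau b)_Q|\,w(Q)\le C.$$

Take $\tilde\Psi_b$ from (ii), at level $L'/2$ and accuracy $\eta/8$, and put $\tilde\Theta=\sum_b\tilde\Psi_b\nabla_{Z_b}$. Lemma 2(ii) gives the norm bound. The error is at most $c(\eta/2+2^{CL-\nu L'/2})\le c\eta$. ∎

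### C. Product states have exact reset schemes

Write $|\chi_B\rangle=\bigotimes_{x\in B}|\chi_x\rangle$.

**Lemma 7.** *For every product state there is a scheme of level $L_0=\ell^D+\log N$ with zero defect and $K_{B,0}=\chi_B$.*

*Proof.* Extend $|e_0\rangle=|\chi_B\rangle$ to an orthonormal basis of the block, and put $K_{B,j}=|\chi_B\rangle\langle e_j|$. A block is spanned by fewer than $\ell^D$ edges of length one, so these operators have level $L_0$. We have

$$\Phi_B(X)=1_B\otimes\langle\chi_B|X|\chi_B\rangle.$$

Thus $\nabla_a\Phi_B=0$ for $a$ in $B$. For $a$ outside $B$, the map $\Phi_B$ commutes with left and right multiplication by $a$. Hence $\Theta_a=\Delta_a=0$. ∎

### D. Reset scheme for a time-evolved state

The following lemma is the central step.

**Lemma 8.** *There is $C_*=C_*(D,k,\beta)\ge2$ with the following property. Let $K$ be a scheme of level $L\ge L_0$ with defect at most $\theta\le1$, and let $\tau$ be a short step. Then there is a scheme $\tilde K$ of level $C_*L$, with defect at most $C_*(\theta+\ell^{-\nu})$, such that $\|\tilde K_{B,0}-\tau K_{B,0}\|\le2^{-2L}$ for every block.*

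*Proof.* Put $\eta=2^{-2L}$.

*Step 1: from one-site operators to strings.* Fix a site $x$ and a string $P=b_1\cdots b_w$, with $b_i$ at site $y_i$. Put $q=\min\{1,2^{\lambda_x(P)}/\ell\}$. By (8) and Lemma 1(i), $\|\mathcal S_x-\mathcal S_{y_i}\|_L\le2q$. The identity

$$[\mathsf M_{b_i},\mathcal S_x]=\Delta_{b_i}+[\mathsf M_{b_i},\mathcal S_x-\mathcal S_{y_i}]$$

then gives $\|[\mathsf M_{b_i},\mathcal S_x]\|_{L+\lambda(P)}\le\theta+4q$. Since $\mathcal S_x$ preserves adjoints, Lemma 2(iii) gives the same bound for right multiplication by $b_i$.

The map $\mathsf M_P$ is a product of $w$ such multiplications, and $\mathsf W_i$ in (6) is a product of $w-1$. Every partial product has $\|\cdot\|_{\lambda(P)}\le1$. Expanding the commutators, we obtain at level $L_P=L+3\lambda(P)$

$$\|[\mathsf M_P,\mathcal S_x]\|_{L_P}\le w(\theta+4q),\qquad\|[\mathsf W_i,\mathcal S_x]\|_{L_P}\le(w-1)(\theta+4q).\tag{14}$$

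Equation (6) and the definition of $\Theta_{b_i}$ give

$$\nabla_P\mathcal S-\mathcal S_x\nabla_P=\sum_i\Big\{\mathsf W_i\Theta_{b_i}+\big(\mathsf W_i(\mathcal S_{y_i}-\mathcal S_x)+[\mathsf W_i,\mathcal S_x]\big)\nabla_{b_i}\Big\}.$$

Consequently

$$\|\nabla_P\mathcal S-\mathcal S_x\nabla_P\|_{\nabla,L_P}\le w^2(\theta+4q)\le C\,2^{2\nu\lambda_x(P)}(\theta+\ell^{-\nu}).\tag{15}$$

The last step uses $w^2\le C2^{\nu\lambda_x(P)}$ and $q\le(2^{\lambda_x(P)}/\ell)^\nu$.

*Step 2: evolving a one-site operator backwards.* Let $a$ be at site $x$. By Lemma 5, $|\tau^{-1}a|_{2\nu,x}\le2$. Let $Y$ be the part of $\tau^{-1}a$ with $\lambda_x\le C_1L$. A second use of Lemma 5 gives

$$|a-\tau Y|\le2|\tau^{-1}a-Y|_{\nu,x}\le4\cdot2^{-\nu C_1L}.$$

By Lemma 6(i), we can choose the constant $C_1$ so that

$$|a-\tau Y|\,|\Phi_B^\tau|\le\eta\qquad\text{for all }B.\tag{16}$$

Define $\Xi=\nabla_Y\mathcal S-\mathcal S_x\nabla_Y$ and $\Upsilon=[\mathsf M_Y,\mathcal S_x]$. Every string in $Y$ has $L_P\le L_1:=(3C_1+4)L$. Summing (14) and (15) against the coefficients of $Y$ gives

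$$\|\Xi\|_{\nabla,L_1},\ \|\Upsilon\|_{L_1}\le C(\theta+\ell^{-\nu}).$$

*Step 3: truncation.* Apply Lemma 6 with input level $L_1$, accuracy $\eta$ and output level $L_2=CL$. Part (i), applied to each $K_B$, defines the scheme $\tilde K$. This scheme does not depend on $a$. It satisfies $|\tilde\Phi_B-\Phi_B^\tau|\le\eta$ and the required bound on $\tilde K_{B,0}$. Parts (ii) and (iii) give maps $\tilde\Upsilon,\tilde\Xi$ with

$$\|\tilde\Xi\|_{\nabla,L_2},\ \|\tilde\Upsilon\|_{L_2}\le C(\theta+\ell^{-\nu}),\qquad|\tilde\Xi-\Xi^\tau|,\ |\tilde\Upsilon-\Upsilon^\tau|\le C\eta.\tag{17}$$

Let $\tilde{\mathcal S},\tilde{\mathcal S}_x,\tilde\Theta_a,\tilde\Delta_a$ be the maps that Section II B associates with $\tilde K$. Then

$$\tilde\Theta_a-\Xi^\tau=\nabla_a(\tilde{\mathcal S}-\mathcal S^\tau)-(\tilde{\mathcal S}_x-\mathcal S_x^\tau)\nabla_a+\nabla_{a-\tau Y}\mathcal S^\tau-\mathcal S_x^\tau\nabla_{a-\tau Y},$$

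$$\tilde\Delta_a-\Upsilon^\tau=[\mathsf M_a,\tilde{\mathcal S}_x-\mathcal S_x^\tau]+[\mathsf M_{a-\tau Y},\mathcal S_x^\tau].$$

By (16) and $m/\ell^D\le N$, both have norm $|\cdot|$ at most $8N\eta$.

It follows that $\tilde\Theta_a-\tilde\Xi$ and $\tilde\Delta_a-\tilde\Upsilon$ have norm $|\cdot|$ at most $CN\eta$. Both have level $2L_2$, and the first annihilates the identity. Lemma 2(iii) and (iv) give

$$\|\tilde\Theta_a-\tilde\Xi\|_{\nabla,4L_2},\ \|\tilde\Delta_a-\tilde\Upsilon\|_{4L_2}\le CN^2\eta\le C2^{-2\ell^D}\le C\ell^{-\nu}.$$

Together with (17), this bounds the defect at level $4L_2$ by $C(\theta+\ell^{-\nu})$. ∎

**Corollary 9.** *Let $v=\lceil t/t_0\rceil$ and $\ell^\nu\ge4(2C_*)^v$. Every quench state $U|\chi\rangle$ has a scheme $K^*$ of level $C_*^vL_0$ and defect at most $1/4$, with*

$$\|K^*_{B,0}-U\chi_BU^\dagger\|\le2^{-L_0}\qquad\text{for all }B.$$

*Proof.* Split the evolution into $v$ short steps. Start from Lemma 7 and apply Lemma 8 repeatedly. By induction, the defect after $j$ steps is at most $(2C_*)^j\ell^{-\nu}\le1/4$. Unitary conjugation preserves the operator norm, so the errors in $K_{B,0}$ add up to at most $\sum_{j\ge0}2^{-2C_*^jL_0}\le2^{-L_0}$. ∎

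We can now prove the main result.

**Theorem 10.** *Fix $D,k,\beta$. There is a classical algorithm which, given $N,J,t,\epsilon,\delta$, chooses*

$$L\le e^{C(1+Jt)}\log(N/\epsilon)$$

*and uses random single-qubit Pauli measurements on $2^{CL}\log(2/\delta)$ copies of an arbitrary state $\rho$. In time $2^{CL}\log(2/\delta)$ it returns:*

- *a Hamiltonian $G\ge0$ with second eigenvalue at least one, given as a combination of at most $2^{CL}$ Pauli strings of weight at most $L+1$;*
- *a circuit of size at most $2^{CL}$, using ancillas, with output state $\sigma$;*
- *a number $F_c$.*

*With probability at least $1-\delta$, both of the following hold.*

(i) *For a ground state $|\phi\rangle$ of $G$, which is unique if $F_c>0$,*

$$\langle\phi|\rho|\phi\rangle\ge F_c,\qquad\langle\phi|\sigma|\phi\rangle\ge F_c.$$

(ii) *For every quench state $\psi$ with parameters $J,t$, and the corresponding $\gamma,\bar\gamma$,*

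$$F_c\ge1-\epsilon-\min\{N\gamma,\ 24\,\bar\gamma\ln(12N/\epsilon)\}.$$

*Proof.* Let $\ell$ be the least integer with $\ell^\nu\ge4(2C_*)^v$ and $\ell^D\ge24\cdot2^Du$. Let $L=C_*^v(\ell^D+\log N)$. Since $v\le C(1+Jt)$, this $L$ has the stated size. Section I C gives the number of copies, and we condition on (4).

Suppose first that $\ell\le n$, and run the procedure of Section II C. Lemma 4 gives the running time, the properties of $G$, and the inequalities in (i). Its proof shows that $E_0\le1-F_c$, so the ground state is unique when $F_c>0$.

For (ii), let $G^*$ be the Hamiltonian of the scheme in Corollary 9. Since $8s\,2^{-L_0}\le2^{-\ell^D}\le\epsilon/8$,

$$G^*\le8s\,U\Big[\frac1m\sum_B(1-\chi_B)\Big]U^\dagger+\frac\epsilon8.$$

The bracket is at most $1-\chi$. It is also at most $p\sum_x(1-\chi_x)$. Using $8s\le N$ and $8sp\le24u$, we obtain

$$\operatorname{tr}(\rho G^*)\le\min\{N\gamma,24u\bar\gamma\}+\epsilon/8.$$

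The last inequality of Lemma 4 proves (ii).

If $\ell>n$, then $N\le L$ and $\mathcal P_L$ contains every string, so full tomography is within the budget. By (4), the operator $\hat\rho=2^{-N}\sum_P\hat r_PP$ satisfies $\|\hat\rho-\rho\|\le\epsilon/8$. Choose $|\phi\rangle$ maximising $\langle\phi|\hat\rho|\phi\rangle$ to accuracy $\epsilon/8$. Return $G=1-\phi$, the number $F_c=\langle\phi|\hat\rho|\phi\rangle-\epsilon/2$, and a generic circuit preparing $|\phi\rangle$ to accuracy $\epsilon/8$. Then (i) holds, and $F_c\ge1-\gamma-\epsilon$ implies (ii). ∎

### E. Limits on the interaction range and the evolution time

Fast preparation of GHZ states limits any extension of Theorem 10. The protocol used in part (i) below is a version of that of Eldredge et al. [19].

**Proposition 11.** *Consider two-body couplings with $\|h_{xy}\|\le d(x,y)^{-\alpha}$ and arbitrary one-site terms. Suppose that an algorithm achieves the conclusions of Theorem 10, with $\epsilon=\delta=1/4$, from uniformly random single-qubit Pauli measurements. For infinitely many $N$ it needs at least $\frac12(3/2)^N$ copies*

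(i) *at a time independent of $N$, if $0\le\alpha<D$;*

(ii) *at a time polylogarithmic in $N$, if $D<\alpha<2D$.*

*Proof.* The states $(|0\rangle^{\otimes N}\pm|1\rangle^{\otimes N})/\sqrt2$ have the same outcome distribution whenever some qubit is measured in the $Z$ basis. The records from $M$ copies therefore differ by at most $M(2/3)^N$ in total variation. If both are quench states, the algorithm identifies the sign with probability at least $3/4$. This requires $M(2/3)^N\ge1/2$. It remains to prepare the two states.

(i) Let $n$ be a power of two and $\Lambda_i=\{1,\dots,2^i\}^D$. Start with $|\pm\rangle$ on $\Lambda_0$ and $|0\rangle$ elsewhere. At stage $i$, apply

$$g_i\sum_{x\in\Lambda_i}\ \sum_{y\in\Lambda_{i+1}\setminus\Lambda_i}|1\rangle\langle1|_x\otimes|-\rangle\langle-|_y,\qquad g_i=(D2^{i+1})^{-\alpha},$$

for time $\pi/(g_i2^{iD})$. This flips every new qubit on the all-ones branch and does nothing on the all-zeros branch. The total time is at most $\pi(2D)^\alpha/(1-2^{\alpha-D})$.

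(ii) For $D<\alpha<2D$, Tran et al. [20] show that these couplings and single-qubit gates encode any one-qubit state $c_0|0\rangle+c_1|1\rangle$, with all other qubits in $|0\rangle$, as $c_0|0\rangle^{\otimes N}+c_1|1\rangle^{\otimes N}$ in time $O((\log n)^c)$. Here $c$ depends only on $\alpha$ and $D$. ∎

### F. Conclusion

At fixed $Jt$, Theorem 10 reconstructs and certifies an unknown quench state with resources polynomial in $N/\epsilon$. The validity of the certificate does not depend on the supplied values of $J$ and $t$. If the certificate is too weak, the procedure can be repeated with larger values.

The bound involving $\bar\gamma$ addresses errors in the initial state, which were the main source of noise in the 14-spin experiment of [1]. If each initial spin is flipped independently with probability $q$, then $\bar\gamma=Nq$. The certificate is then guaranteed to be useful up to $q$ of order $1/(N\log N)$, whereas the hypothesis of Theorem 9 of [1] requires $q=O(N^{-2})$.

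By Proposition 11, the threshold $\alpha>D$ is optimal for these measurements, except possibly at $\alpha=D$. For $D<\alpha<2D$, the degree of the polynomial must grow faster than any power of $t$. We leave open the optimal time dependence for finite-range interactions in $D\ge2$.
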